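\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\diag}{diag}
\newcommand{\x}{\mathbf{x}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bk}{\boldsymbol{\kappa}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\be}{\boldsymbol{\eta}}
\allowdisplaybreaks

\title{Mutual distancing in SIS epidemics:\\ A fractional vertex cover approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the state dependent distancing rule of Wang, Gracy, Ishii and Johansson for
networked susceptible-infected-susceptible (SIS) epidemics, a subpopulation that
cuts its contacts receives less infection but transmits as much as before. We ask
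what happens when a cancelled contact is cancelled for both parties. The closed
loop is then not cooperative. We first find the exact condition on a policy under
which, on every strongly connected network above the epidemic threshold, one
endemic equilibrium attracts all non-zero states below the infection caps. Mutual
distancing meets this condition. For reciprocal contacts, we then show that
performance is governed by the fractional vertex covers of the contact graph. In
continuous time, if local transmission is subcritical, the least cost of a cover
bounds the weighted sum of squared infection levels, up to a decaying transient,
for every infection rate $\beta$. Under the linear rule, the equilibrium activity
of agent $i$ is asymptotic to $C_i\beta^{-\theta_i}$ as $\beta\to\infty$, where
$\bt$ is the minimum cover with lexicographically largest sorted slacks. For
identical agents on a bipartite graph, $\bt$ is the nucleolus of the assignment
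game. It follows that, for a weighted logarithmic cost, this local rule comes
within an additive constant of the best static central plan as $\beta\to\infty$.
\end{abstract}

\section{Introduction}

When a disease cannot be eradicated, a realistic aim is to hold its prevalence at
a level that hospitals can absorb. Rules that tie social distancing to local case
counts suit this aim, because they require no knowledge of the contact network.
We study such rules for the networked susceptible-infected-susceptible (SIS)
model, in which each agent is a subpopulation whose members can be infected
repeatedly.

The uncontrolled model has a sharp threshold. Below it the state converges to the
disease-free equilibrium (DFE), and above it to a unique endemic equilibrium
\citep{LY}. A planner who knows the network can optimize a static intervention
\citep{Preciado}. Decentralized feedback on the healing rates is analyzed by
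\citet{Ye} and, for two viruses, by \citet{GYA}. \citet{W21} proposed feedback on
the contacts: an agent with infected fraction $x_i$ scales its interactions by
$1-2x_i$, which keeps $x_i$ below one half. \citet{W22} extended this rule to
continuous time and to individual caps, and proved stability of the endemic
equilibrium for caps of at most one half.

In these two papers a zero scaling factor is interpreted as an agent dropping all
of its links. In the equations, however, the factor multiplies only the infection
that the agent receives, so a fully isolated agent goes on infecting its
neighbors. The present paper studies \emph{mutual distancing}, where the factor
acts in both directions. A sicker agent can then be less dangerous to its
neighbors, and the monotonicity of the closed loops above is lost. Responses by
both parties to a contact have been modeled for SIR epidemics by \citet{Alutto}.
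For SIS epidemics with adaptive link weights, \citet{ASS} find limit cycles with
only two communities, so convergence cannot be taken for granted. We are not aware
of an earlier global analysis of the mutual rule, or of its connection with vertex
covers.

The closest precedents for our asymptotic result lie outside epidemiology.
\citet{CSM} showed that the exponential penalty method selects a lexicographic
center of the optimal face of a linear program. \citet{KR}, and \citet{Kol} for
staircase patterns, found fractional power laws for the vector Dyson equation of
random matrix theory. After rescaling, that equation reads
$b_i+\beta b_i\sum_j a_{ij}b_j=1$, and \citet{KR} obtain its exponents from a
min-max averaging problem when the graph has a perfect fractional matching. Our
equilibrium equations resemble it only up to state dependent factors. We treat
them by a direct argument that allows unequal right-hand sides and needs no
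perfect fractional matching.

\emph{Contributions:} We establish the following for strongly connected networks.
\begin{enumerate}[label=(\roman*)]
\item A scalar condition on the policy is necessary and sufficient for a globally
stable endemic equilibrium on all networks above the threshold. Mutual policies
satisfy it; see Theorem~\ref{th1}.
\item For reciprocal contacts and subcritical local transmission, mutual
distancing in continuous time obeys an aggregate bound that holds at all times
and for all infection rates. The bound is given by a fractional vertex cover
problem; see Theorem~\ref{th2}.
\item For reciprocal contacts and the linear mutual rule, we find the exact power
law of each agent's activity as the infection rate grows. This determines which
agents approach their caps; see Theorem~\ref{th3}.
\item In the setting of (iii), the rule matches the best static plan up to an
additive constant in a weighted logarithmic cost; see Theorem~\ref{th4}.
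\end{enumerate}

\emph{Outline:} Section~\ref{s2} sets up the model and Section~\ref{s3} states the
results. Section~\ref{s4} works out two examples, and Section~\ref{s5} concludes.
Proofs are collected in the Appendix.

\emph{Notation:} We write $[n]=\{1,\dots,n\}$, $\rho(\cdot)$ for the spectral
radius and $\mathbf e_i$ for the $i$th unit vector. Vector inequalities, strict or
not, hold in every coordinate. For positive functions of $\beta$, the relation
$u\asymp v$ means that $u/v$ and $v/u$ stay bounded as $\beta\to\infty$.

\section{Problem Formulation}\label{s2}

\subsection{Basic SIS model}

There are $n\ge2$ agents, and $x_i$ is the infected fraction of agent $i$. The
matrix $A=[a_{ij}]$ is non-negative, and its graph $\mathcal G$ has an edge from
$j$ to $i$ when $a_{ij}>0$. Loops are allowed. The uncontrolled dynamics are
\begin{equation}\label{basic}
\dot x_i=(1-x_i)\sum_{j}K_{ij}x_j-\gamma_ix_i,
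\qquad K=\beta A+\diag(\alpha_1,\dots,\alpha_n).
\end{equation}
Here $\beta>0$ is the infection rate along the network and $\gamma_i>0$ is a
healing rate. The rate $\alpha_i\ge0$ describes local transmission inside agent
$i$, and is held fixed when $\beta$ varies. The case $\alpha_i=0$,
$\gamma_i=\gamma$ is the model used by \citet{W21}. We set
$M=\diag(\gamma_i)^{-1}K$, so that $\rho(M)$ is the reproduction number.

\subsection{Problem statement}

Agent $i$ has a cap $m_i\in(0,1)$ and observes only $x_i$. Suppose that its
distancing also reduces the infection that it transmits. Does the epidemic still
settle at a single equilibrium? If the disease is very contagious, which agents
are driven to their caps, and how much activity must each of them give up?

\subsection{Modified SIS model with mutual distancing}

Let agent $i$ scale incoming infection by $p_i(x_i)$ and outgoing infection by
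$q_i(x_i)$. The closed loop is
\begin{equation}\label{ct}
\dot x_i=F_i(\x):=(1-x_i)\,p_i(x_i)\sum_jK_{ij}\,q_j(x_j)\,x_j-\gamma_ix_i
\end{equation}
on $\D=\prod_i[0,m_i)$. Its Euler discretization with sampling period
$\Delta T>0$ is
\begin{equation}\label{dt}
x_i(k+1)=x_i(k)+\Delta T\,F_i(\x(k)).
\end{equation}
The two systems have the same equilibria. An equilibrium $\x\in\D$ is
\emph{endemic} if $\x>\mathbf 0$.

We call the policy $(p_i,q_i)$ \emph{one-sided} if $q_i\equiv1$, and \emph{mutual}
if $q_i=p_i$. The \emph{linear rule} is
\begin{equation}\label{lin}
b_i(\xi)=1-\xi/m_i .
\end{equation}
The controller of \citet{W21} is one-sided, with $p_i=b_i$ and $m_i=1/2$. For the
linear mutual rule $p_i=q_i=b_i$, we have $\partial F_i/\partial x_j<0$ whenever
$j\ne i$, $a_{ij}>0$ and $x_j>m_j/2$. Thus the system is not cooperative.

\section{Main Results}\label{s3}

The stability analysis rests on three assumptions.

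\begin{assumption}\label{a1}
The matrix $A$ is irreducible, that is, $\mathcal G$ is strongly connected.
\end{assumption}

\begin{assumption}\label{a2}
The functions $p_i,q_i:[0,m_i]\to[0,1]$ are Lipschitz, non-increasing and positive
on $[0,m_i)$. Moreover, $p_i(0)=q_i(0)=1$ and $p_i(m_i)=0$.
\end{assumption}

\begin{assumption}\label{a3}
For system \eqref{dt} only: $\Delta T\,(\gamma_i+L_i\sum_jK_{ij})<1$ for all $i$,
where $L_i$ is a Lipschitz constant of $(1-\xi)p_i(\xi)$.
\end{assumption}

\begin{definition}\label{d1}
A policy $(p,q)$ with cap $m$ is \emph{regular} if
\[
\xi\mapsto\phi(\xi)\,\frac{q(\xi)}{p(\xi)},\qquad\text{where }
\phi(\xi)=\frac{\xi^2}{1-\xi},
\]
is strictly increasing on $(0,m)$.
\end{definition}

All one-sided policies and all mutual policies satisfying Assumption~\ref{a2} are
regular.

\begin{theorem}\label{th1}
Under Assumptions~\ref{a1}--\ref{a3}, the set $\D$ is forward invariant for
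\eqref{ct} and \eqref{dt}, and the following hold for both systems.
\begin{enumerate}[label=(\alph*)]
\item If $\rho(M)\le1$, the DFE $\mathbf 0$ is asymptotically stable and attracts
all of $\D$.
\item If $\rho(M)>1$ and every policy is regular, there is exactly one endemic
equilibrium $\bar\x$. It is asymptotically stable and attracts all of
$\D\setminus\{\mathbf 0\}$.
\item If a policy is not regular, then some symmetric network of two agents, both
using that policy, has at least two endemic equilibria.
\end{enumerate}
\end{theorem}

Mutual distancing lies on the boundary of the stable class. Indeed, the policy
$(b_i,b_i^s)$ is not regular for any $s>1$, because $\phi\, b_i^{s-1}$ vanishes at
both ends of $[0,m_i]$. For positive healing rates, part (b) also covers the
one-sided rule with caps above one half, a case not treated by \citet{W22}.

We turn to performance. From now on we assume the usual balance condition for
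contacts between subpopulations of sizes $N_i$.

\begin{assumption}\label{a4}
Contacts are reciprocal: there are $N_i>0$ with $N_ia_{ij}=N_ja_{ji}$ for all
$i,j$.
\end{assumption}

The graph $\mathcal G$ is then undirected. Let $\mathcal E$ be its edge set,
including any loops.

\begin{definition}\label{d2}
A (fractional vertex) \emph{cover} is a vector $\mathbf c\ge\mathbf 0$ with
$c_i+c_j\ge1$ for all $ij\in\mathcal E$. Put
\[
\kappa_i=N_i\gamma_i\phi(m_i),\qquad
\tau=\min\{\bk^T\mathbf c:\ \mathbf c\text{ is a cover}\}.
\]
A cover that attains $\tau$ is a \emph{minimum cover}.
\end{definition}

\begin{theorem}\label{th2}
Consider the continuous-time system \eqref{ct} with mutual policies, under
Assumptions~\ref{a1}, \ref{a2} and~\ref{a4}. Suppose that
$\mu:=\min_i(\gamma_i-\alpha_i)>0$. Then, for all $\beta>0$, $\x(0)\in\D$ and
$t\ge0$,
\begin{equation}\label{bound}
\sum_iN_i\,x_i(t)^2\ \le\ \frac{2\tau}{\mu}+e^{-2\mu t}\sum_iN_i\,\phi(x_i(0)).
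\end{equation}
\end{theorem}

For example, take $N_i=1$, $\gamma_i=\gamma$, $\alpha_i=0$ and $m_i=1/2$. Then
$2\tau/\mu$ is the ordinary fractional vertex cover number $\tau^*$ of
$\mathcal G$, and the Cauchy--Schwarz inequality gives
\[
\frac1n\sum_ix_i(t)\le\Big(\frac{\tau^*}{n}+\frac{e^{-2\gamma t}}2\Big)^{1/2}.
\]
So if every edge meets one of $r$ hubs, the long-run mean prevalence is at most
$\sqrt{r/n}$, however contagious the disease is. The one-sided rule offers nothing
comparable. Under it, every agent approaches its cap as $\beta\to\infty$, on every
strongly connected network (Lemma~\ref{l2} in the Appendix).

To describe individual agents we must single out one minimum cover.

\begin{definition}\label{d3}
The \emph{slacks} of a cover $\mathbf c$ are the numbers $c_i$ for $i\in[n]$ and
$c_i+c_j-1$ for $ij\in\mathcal E$. List them in non-decreasing order. A
\emph{leximin cover} is a minimum cover whose list is lexicographically largest
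among all minimum covers.
\end{definition}

A leximin cover exists, since the minimum covers form a compact set and each entry
of the list is continuous in $\mathbf c$.

\begin{theorem}\label{th3}
Consider the linear mutual rule under Assumptions~\ref{a1} and~\ref{a4}. Let
$\beta\to\infty$ with all other parameters fixed, and let
$\bar b_i=b_i(\bar x_i)$ be the activity of agent $i$ at the endemic equilibrium.
\begin{enumerate}[label=(\alph*)]
\item The leximin cover $\bt$ is unique, and there are constants
$C_i\in(0,\infty)$ such that
\[
\lim_{\beta\to\infty}\beta^{\theta_i}\,\bar b_i=C_i\qquad\text{for all }i\in[n].
\]
\item Each $\bar x_i$ has a positive limit. The limit equals $m_i$ if and only if
some minimum cover has $c_i>0$.
\item If all $\alpha_i=0$, then $\sum_iN_i\gamma_i\phi(\bar x_i)$ is less than
$2\tau$ and converges to $2\tau$.
\end{enumerate}
\end{theorem}

The exponents depend only on $\mathcal G$ and $\bk$. In particular, they do not
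depend on the local rates $\alpha_i$, which may be supercritical here. When
$\alpha_i=0$ and $\gamma_i=\gamma$, part (c) shows that on every graph the
constant $2\tau/\mu$ in \eqref{bound} is optimal up to the factor $1-\max_im_i$.

Suppose that the $\kappa_i$ are equal and $\mathcal G$ is bipartite. The minimum
covers then form the core of the assignment game in which each edge is worth one
unit, and $\bt$ is its nucleolus \citep{SR}. The same holds for the matching game
on any loopless graph whose matching number equals $\tau^*$ \citep{BKP}. Thus the
agents, none of whom acts strategically, divide the burden of distancing according
to a solution concept of cooperative game theory. This identification is not used
in the proofs.

Two special cases indicate the scope of the result. If the minimum cover is
unique, as it is for generic $\bk$, then $\bt\in\{0,\frac12,1\}^n$ by
half-integrality \citep{NT}. If every $a_{ii}$ is positive, as in the endemic
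analysis of \citet{W21}, then every $\theta_i$ equals $\frac12$. In that case
\eqref{bound} adds nothing to the caps, and each agent keeps activity of order
$\beta^{-1/2}$, compared with $\beta^{-1}$ under the one-sided rule.

Finally, we compare the feedback with a planner who knows all parameters and
prescribes constant activities $\mathbf u\in(0,1]^n$. Call $\mathbf u$ \emph{safe}
if $\D$ is forward invariant for \eqref{basic} with $K_{ij}$ replaced by
$u_iK_{ij}u_j$. Define the cost $J(\mathbf u)=\sum_i\kappa_i\log(1/u_i)$.

\begin{theorem}\label{th4}
In the setting of Theorem~\ref{th3}, both $J(\bar{\mathbf b})$ and
$\inf\{J(\mathbf u):\mathbf u\text{ is safe}\}$ equal $\tau\log\beta+O(1)$ as
$\beta\to\infty$.
\end{theorem}

For equal $\kappa_i$, this says that no safe static plan improves the geometric
mean of the equilibrium activities by more than a factor independent of $\beta$.
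The factor may depend on the network.

\section{Numerical Example}\label{s4}

We take unit edge weights, $N_i=\gamma_i=1$, $\alpha_i=0$, and the linear mutual
rule with $m_i=1/2$. With $g(\xi)=\xi(1-2\xi)$, the equilibrium equations are
$\phi(\bar x_i)=\beta g(\bar x_i)\sum_ja_{ij}g(\bar x_j)$. By uniqueness, $\bar\x$
shares the symmetries of the graph.

\emph{A star.} With $\ell\ge2$ leaves, $\bt$ equals $1$ at the hub and $0$ at the
leaves. The equations give
$\ell\,\phi(\bar x_{\rm leaf})=\phi(\bar x_{\rm hub})<1/2$, that is,
\[
\bar x_{\rm leaf}<\frac{2}{1+\sqrt{1+8\ell}},
\]
with equality in the limit $\beta\to\infty$. For $\ell=45$, the leaves settle
below $10\%$ prevalence and keep more than $80\%$ of their activity, for every
$\beta$. Under the one-sided rule their prevalence tends to $50\%$ and their
activity tends to zero.

\emph{A path on four agents.} The minimum covers satisfy $c_1+c_2=c_3+c_4=1$.
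Hence the three slacks $c_1$, $c_2+c_3-1$ and $c_4$ sum to one, and
$\bt=(\frac13,\frac23,\frac23,\frac13)$. The equations are
\[
\phi(\bar x_1)=\beta g(\bar x_1)g(\bar x_2),\qquad
\phi(\bar x_2)-\phi(\bar x_1)=\beta g(\bar x_2)^2 .
\]
Since $\phi'(1/2)=3$, their leading terms give $C_1C_2=2$ and $6C_1=C_2^2$.
Therefore
\[
\bar b_1\sim(2/3)^{1/3}\beta^{-1/3},\qquad \bar b_2\sim12^{1/3}\beta^{-2/3}.
\]
At $\beta=10^6$ these formulas give $8.74\times10^{-3}$ and $2.29\times10^{-4}$.
Solving the two equations gives $8.74\times10^{-3}$ and $2.25\times10^{-4}$.

\section{Conclusion}\label{s5}

Applying state dependent distancing at both ends of a contact destroys
cooperativity but preserves global convergence. For reciprocal contacts it also
ties the outcome to a linear program on the graph. The value of that program
bounds the aggregate infection when local transmission is subcritical, and its
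leximin solution gives the exponents of distancing under the linear rule. We have
not determined the exponents for non-reciprocal contacts, and the transient bound
\eqref{bound} has been proved only in continuous time.

\begin{thebibliography}{99}
\bibitem[Achterberg et~al.(2024)]{ASS}
Achterberg, M.A., Sensi, M., and Sottile, S. (2024). A minimal model for
multigroup adaptive SIS epidemics. arXiv:2407.17639.

\bibitem[Alutto et~al.(2025)]{Alutto}
Alutto, M., Cianfanelli, L., Como, G., and Fagnani, F. (2025). Network
behavioral-feedback SIR epidemic model. arXiv:2507.03852.

\bibitem[Angeli and Sontag(2003)]{AS}
Angeli, D. and Sontag, E.D. (2003). Monotone control systems. \emph{IEEE Trans.
Automatic Control}, 48, 1684--1698.

\bibitem[Basu et~al.(2006)]{BPR}
Basu, S., Pollack, R., and Roy, M.-F. (2006). \emph{Algorithms in Real Algebraic
Geometry}, 2nd edition. Springer.

\bibitem[Bir\'o et~al.(2012)]{BKP}
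Bir\'o, P., Kern, W., and Paulusma, D. (2012). Computing solutions for matching
games. \emph{Int. J. Game Theory}, 41, 75--90.

\bibitem[Cominetti and San~Mart\'in(1994)]{CSM}
Cominetti, R. and San Mart\'in, J. (1994). Asymptotic analysis of the exponential
penalty trajectory in linear programming. \emph{Math. Programming}, 67, 169--187.

\bibitem[Gracy et~al.(2026)]{GYA}
Gracy, S., Ye, M., and Anderson, B.D.O. (2026). On a class of decentralized
feedback controllers for the networked bivirus SIS model. arXiv:2609.36799.

\bibitem[Kohlberg(1971)]{Koh}
Kohlberg, E. (1971). On the nucleolus of a characteristic function game.
\emph{SIAM J. Appl. Math.}, 20, 62--66.

\bibitem[Kolupaiev(2021)]{Kol}
Kolupaiev, O. (2021). Anomalous singularity of the solution of the vector Dyson
equation in the critical case. arXiv:2108.08684.

\bibitem[Kr\"uger and Renfrew(2021)]{KR}
Kr\"uger, T. and Renfrew, D. (2021). Singularity degree of structured random
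matrices. arXiv:2108.08811.

\bibitem[Lajmanovich and Yorke(1976)]{LY}
Lajmanovich, A. and Yorke, J.A. (1976). A deterministic model for gonorrhea in a
nonhomogeneous population. \emph{Math. Biosciences}, 28, 221--236.

\bibitem[Nemhauser and Trotter(1974)]{NT}
Nemhauser, G.L. and Trotter, L.E. (1974). Properties of vertex packing and
independence system polyhedra. \emph{Math. Programming}, 6, 48--61.

\bibitem[Preciado et~al.(2014)]{Preciado}
Preciado, V.M., Zargham, M., Enyioha, C., Jadbabaie, A., and Pappas, G.J. (2014).
Optimal resource allocation for network protection against spreading processes.
\emph{IEEE Trans. Control of Network Systems}, 1, 99--108.

\bibitem[Solymosi and Raghavan(1994)]{SR}
Solymosi, T. and Raghavan, T.E.S. (1994). An algorithm for finding the nucleolus
of assignment games. \emph{Int. J. Game Theory}, 23, 119--143.

\bibitem[Thompson(1963)]{Th}
Thompson, A.C. (1963). On certain contraction mappings in a partially ordered
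vector space. \emph{Proc. Amer. Math. Soc.}, 14, 438--443.

\bibitem[Wang et~al.(2021)]{W21}
Wang, Y., Gracy, S., Ishii, H., and Johansson, K.H. (2021). Suppressing the
endemic equilibrium in SIS epidemics: A state dependent approach.
arXiv:2106.00122.

\bibitem[Wang et~al.(2022)]{W22}
Wang, Y., Gracy, S., Uribe, C.A., Ishii, H., and Johansson, K.H. (2022). A state
feedback controller for mitigation of continuous-time networked SIS epidemics.
arXiv:2210.04169.

\bibitem[Ye et~al.(2022)]{Ye}
Ye, M., Liu, J., Anderson, B.D.O., and Cao, M. (2022). Applications of the
Poincar\'e--Hopf theorem: Epidemic models and Lotka--Volterra systems. \emph{IEEE
Trans. Automatic Control}, 67, 1609--1624.
\end{thebibliography}

\section*{Appendix}

Throughout, let
\[
g_i(\xi)=\xi q_i(\xi),\qquad h_i(\xi)=\frac{\xi}{(1-\xi)p_i(\xi)},\qquad
z_i(\x)=\sum_jM_{ij}g_j(x_j),\qquad Z_i=\sum_jM_{ij}.
\]
By Assumption~\ref{a2}, $h_i$ is an increasing homeomorphism from $[0,m_i)$ onto
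$[0,\infty)$, and $0\le z_i\le Z_i$. The ratio $h_i/g_i=1/((1-\xi)p_iq_i)$ is
strictly increasing on $(0,m_i)$ and tends to $1$ as $\xi\to0$. Regularity means
that the product $h_ig_i$ is strictly increasing as well. We have
\[
F_i(\x)=G_i(x_i,z_i(\x)),\qquad
G_i(\xi,z)=\gamma_i\big[(1-\xi)p_i(\xi)z-\xi\big].
\]
For $\xi<m_i$, the sign of $G_i(\xi,z)$ is that of $z-h_i(\xi)$. In particular,
the equilibria in $\D$ are the solutions of $h_i(x_i)=z_i(\x)$, $i\in[n]$.

\begin{lemma}\label{l1}
Under Assumptions~\ref{a1}--\ref{a3}, the following hold for \eqref{ct} and
\eqref{dt}.
\begin{enumerate}[label=(\alph*)]
\item Let $\mathbf 0\le\be^-\le\be^+$ and
$\mathcal B=\{\x\in\D:\eta_i^-\le h_i(x_i)\le\eta_i^+\text{ for all }i\}$. If
$\be^-\le\mathbf z(\x)\le\be^+$ on $\mathcal B$, then $\mathcal B$ is forward
invariant. In particular, each trajectory starting in $\D$ stays in a compact
subset of $\D$.
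\item Along each trajectory in $\D$, as time tends to infinity,
\[
\liminf z_i(\x)\le\liminf h_i(x_i)\le\limsup h_i(x_i)\le\limsup z_i(\x).
\]
\item Each trajectory starting in $\D\setminus\{\mathbf 0\}$ is eventually
positive.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In continuous time, the field is Lipschitz and points weakly inward on each
face of the box $\mathcal B$. In discrete time, Assumption~\ref{a3} makes
$\xi\mapsto\xi+\Delta T\,G_i(\xi,z)$ increasing for each $z\in[0,Z_i]$. For
$\x\in\mathcal B$ and $\xi^+=h_i^{-1}(\eta_i^+)$, this gives
\[
x_i+\Delta T\,F_i(\x)\le\xi^++\Delta T\,G_i(\xi^+,z_i(\x))\le\xi^+ .
\]
The lower bound is obtained in the same way. For the last claim, take
$\be^-=\mathbf 0$ and $\eta_i^+=\max\{Z_i,h_i(x_i(0))\}$.

(b) Consider the scalar system defined by $G_i$ with a constant input
$z\in[0,Z_i]$. In either time setting it preserves order, and its solutions move
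monotonically toward its only equilibrium $h_i^{-1}(z)$. Hence they converge to
it. Since $G_i$ is non-decreasing in $z$, from some time on $x_i$ lies between
scalar solutions with the inputs $\max\{0,\liminf z_i-\varepsilon\}$ and
$\min\{Z_i,\limsup z_i+\varepsilon\}$. Now let $\varepsilon\to0$.

(c) Positive coordinates stay positive, because $F_i\ge-\gamma_ix_i$ and, in
discrete time, $\Delta T\gamma_i<1$. If $x_i=0$, $x_j>0$ and $a_{ij}>0$, then
$F_i(\x)>0$. Strong connectivity completes the proof.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{th1}:}
Invariance of $\D$ follows from Lemma~\ref{l1}(a). For the rest, we combine a
small-gain argument in the style of \citet{AS} with the logarithmic metric of
\citet{Th}. Write $\rho=\rho(M)$, and let $\mathbf v>\mathbf 0$ and
$\boldsymbol\pi>\mathbf 0$ be right and left Perron vectors of $M$.

\smallskip
\textit{Step 1: The case $\rho\le1$.}
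Since $g_j\le h_j$, we have $\mathbf z(\x)\le\varepsilon\rho\mathbf v$ on the box
$\{\x\in\D:h_i(x_i)\le\varepsilon v_i\text{ for all }i\}$. By Lemma~\ref{l1}(a)
this box is invariant for each $\varepsilon>0$, so the DFE is stable.

Along a trajectory, put $\eta_i=\limsup h_i(x_i)<\infty$ and
$\zeta_i=\limsup g_i(x_i)$. Since $g_i<h_i$ on $(0,m_i)$ and the trajectory has
compact closure in $\D$, we have $\zeta_i\le\eta_i$, strictly if $\eta_i>0$.
Lemma~\ref{l1}(b) gives $\be\le M\boldsymbol\zeta$. Hence
$\boldsymbol\pi^T\be\le\rho\,\boldsymbol\pi^T\boldsymbol\zeta
\le\boldsymbol\pi^T\boldsymbol\zeta$, which forces $\be=\mathbf 0$. This proves
(a).

\smallskip
\textit{Step 2: Existence of an endemic equilibrium for $\rho>1$.}
The function $\tilde g_j=g_j\circ h_j^{-1}$ is continuous and positive on
$(0,\infty)$, and $\tilde g_j(\eta)/\eta\to1$ as $\eta\to0$. Choose
$\delta\in(0,\min_jZ_j)$ such that $\tilde g_j(\eta)\ge\eta/\rho$ on $(0,\delta]$
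for all $j$. On $[\delta,Z_j]$ the function $\tilde g_j$ has a positive minimum.
Hence, for small $\varepsilon>0$,
\[
\tilde g_j(\eta)\ge\varepsilon v_j/\rho\qquad
\text{for all }\eta\in[\varepsilon v_j,Z_j].
\]
The map $\be\mapsto M\,(\tilde g_j(\eta_j))_{j}$ therefore sends
$\prod_j[\varepsilon v_j,Z_j]$ into itself. By Brouwer's theorem it has a fixed
point $\bar\be$, and $\bar x_i=h_i^{-1}(\bar\eta_i)$ defines an endemic
equilibrium.

\smallskip
\textit{Step 3: Stability and uniqueness.}
For a regular policy, both $\log h_j-\log g_j$ and $\log h_j+\log g_j$ are
strictly increasing. Therefore
\begin{equation}\label{key}
\Big|\log\frac{g_j(\xi)}{g_j(\xi')}\Big|<\Big|\log\frac{h_j(\xi)}{h_j(\xi')}\Big|
\qquad\text{for distinct }\xi,\xi'\in(0,m_j).
\end{equation}
For positive $\x\in\D$ and $r\ge0$, define
\[
V(\x)=\max_i\Big|\log\frac{h_i(x_i)}{\bar\eta_i}\Big|,\qquad
\omega(r)=\max_j\max_{|s|\le r}
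\Big|\log\frac{\tilde g_j(e^s\bar\eta_j)}{\tilde g_j(\bar\eta_j)}\Big| .
\]
The function $\omega$ is continuous, and \eqref{key} gives $\omega(r)<r$ for
$r>0$. Since $\bar\eta_i=\sum_jM_{ij}\tilde g_j(\bar\eta_j)$ and $M$ is
non-negative,
\begin{equation}\label{gain}
V(\x)\le r\quad\Longrightarrow\quad
e^{-\omega(r)}\bar\be\le\mathbf z(\x)\le e^{\omega(r)}\bar\be .
\end{equation}
By Lemma~\ref{l1}(a), every sublevel set of $V$ is invariant. So $\bar\x$ is
stable.

A non-zero trajectory becomes positive by Lemma~\ref{l1}(c). From then on $V$ is
non-increasing along it, with some limit $r^*$. If $r$ is any value taken by $V$
on the trajectory, then \eqref{gain} and Lemma~\ref{l1}(b) give
$r^*\le\omega(r)$. Letting $r\to r^*$ yields $r^*\le\omega(r^*)$, so $r^*=0$. Thus
$\bar\x$ attracts $\D\setminus\{\mathbf 0\}$, and in particular it is the only
endemic equilibrium. This proves (b).

\smallskip
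\textit{Step 4: Necessity of regularity.}
The product $hg$ is continuous, vanishes at $0$ and is positive on $(0,m)$. If it
were injective on $(0,m)$, it would be strictly increasing. So for a policy that
is not regular there are distinct $\xi,\xi'\in(0,m)$ with
$h(\xi)g(\xi)=h(\xi')g(\xi')$. Take $a_{12}=a_{21}=1$, $a_{ii}=\alpha_i=0$,
$\gamma_i=1$ and
\[
\beta=\frac{h(\xi)}{g(\xi')}=\frac{h(\xi')}{g(\xi)} .
\]
Then $(\xi,\xi')$ and $(\xi',\xi)$ are both endemic equilibria. This proves (c).
\qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{th2}:}
Let $\psi(\xi)=-\xi-\log(1-\xi)$, so that $\psi'(\xi)=\xi/(1-\xi)$. The series
$\psi=\sum_{k\ge2}\xi^k/k$ and $\phi=\sum_{k\ge2}\xi^k$ show that
$\xi^2\le2\psi(\xi)\le\phi(\xi)$. As $\mu\le\gamma_i$, they also show that
$\gamma_i\phi-2\mu\psi$ is non-negative and non-decreasing.

Multiply \eqref{ct} by $N_i\psi'(x_i)$ and use $p_i=q_i$. This gives
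\begin{equation}\label{flow}
N_i\frac{d}{dt}\psi(x_i)=\sum_jf_{ij}+N_i\alpha_ig_i(x_i)^2-N_i\gamma_i\phi(x_i),
\qquad f_{ij}=\beta N_ia_{ij}\,g_i(x_i)g_j(x_j).
\end{equation}
By Assumption~\ref{a4}, $f_{ij}=f_{ji}\ge0$. Fix a minimum cover $\mathbf c$ and
set
\[
U=\sum_i(1-2c_i)N_i\psi(x_i),\qquad Q=2\sum_ic_iN_i\psi(m_i).
\]
The terms of $\dot U$ that contain $\beta$ add up to
\[
\sum_{i,j}(1-2c_i)f_{ij}=\sum_{i,j}(1-c_i-c_j)f_{ij}\le0 .
\]
Also $(1-2c_i)g_i(x_i)^2\le x_i^2\le\phi(x_i)$. Hence
\[
\dot U+2\mu U\le\sum_iN_i\big[2\mu\psi(x_i)-(\gamma_i-\alpha_i)\phi(x_i)\big]
+2\sum_ic_iN_i\big[\gamma_i\phi(x_i)-2\mu\psi(x_i)\big].
\]
The first sum is non-positive. The second term is at most its value at $x_i=m_i$,
which is $2\tau-2\mu Q\ge0$. Integration gives
\[
U(t)\le e^{-2\mu t}U(0)+\tau/\mu-Q .
\]
Finally, $\frac12\sum_iN_ix_i^2\le\sum_iN_i\psi(x_i)\le U+Q$ and
$U(0)\le\frac12\sum_iN_i\phi(x_i(0))$. Together these inequalities give
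\eqref{bound}. \qed

\bigskip
The asymptotic analysis needs two more lemmas. The first shows that distancing by
its neighbors cannot drive an agent's prevalence to zero.

\begin{lemma}\label{l2}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and let all policies be regular. Then
$\liminf_{\beta\to\infty}\bar x_i>0$ for every $i$. If all policies are one-sided,
then $p_i(\bar x_i)\asymp1/\beta$ and $\bar x_i\to m_i$ for every $i$.
\end{lemma}

\begin{proof}
We have $\rho(M)\ge\beta\rho(A)/\max_i\gamma_i\to\infty$, so $\bar\x$ is defined
for large $\beta$. Write $\bar g_i=g_i(\bar x_i)$ and $\bar h_i=h_i(\bar x_i)$.

Suppose that $\bar x_i\to0$ along a sequence $\beta\to\infty$, and let $a_{ij}>0$.
From $\beta a_{ij}\bar g_j\le\gamma_i\bar h_i\to0$ we get $\beta\bar g_j\to0$. The
equilibrium equation of agent $j$ then gives
\[
\gamma_j\bar h_j\bar g_j=\bar g_j\sum_lK_{jl}\bar g_l
\le\bar g_j\Big(\alpha_j+\beta\sum_la_{jl}\Big)\to0 .
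\]
Since $h_jg_j$ is positive and increasing on $(0,m_j)$, it follows that
$\bar x_j\to0$. By strong connectivity, $\bar\x\to\mathbf 0$ along the sequence.
But $M\bar{\mathbf g}=\bar{\mathbf h}$ and $\bar{\mathbf g}>\mathbf 0$ imply
$\rho(M)\le\max_j\bar h_j/\bar g_j\to1$, a contradiction.

For one-sided policies we now have $\bar h_i=(M\bar\x)_i\asymp\beta$, which gives
the second claim.
\end{proof}

The second lemma is standard. It follows from the description of germs of
semialgebraic functions by Puiseux series \citep[Chapter~3]{BPR}.

\begin{lemma}\label{l3}
If $u:(\beta_0,\infty)\to(0,\infty)$ is semialgebraic, then
$u(\beta)/\beta^{r}\to C$ as $\beta\to\infty$, for some rational $r$ and some
$C\in(0,\infty)$.
\end{lemma}

\noindent\textbf{Proof of Theorem~\ref{th3}:}
Let $\bt$ be any leximin cover. We write the equilibrium as a feasible point of
the dual of the cover problem. We then show that an unbounded deviation from the
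claimed power laws would produce a better cover than $\bt$. The last part of this
argument is in the spirit of the criterion of \citet{Koh} for the nucleolus.

\smallskip
\textit{Step 1: The equilibrium as a fractional matching.}
Let $\mathcal I$ be the disjoint union of $[n]$ and $\mathcal E$. For
$l\in\mathcal I$, let $s_l\ge0$ be the corresponding slack of $\bt$. Put
$\mathbf w_i=\mathbf e_i$ for a vertex and
$\mathbf w_{ij}=\mathbf e_i+\mathbf e_j$ for an edge, so that a loop has
$\mathbf w_{ii}=2\mathbf e_i$. The slacks of $\bt+\varepsilon\mathbf v$ are then
$s_l+\varepsilon\,\mathbf w_l^T\mathbf v$.

With $f_{ij}$ as in \eqref{flow}, evaluated at $\bar\x$, define the positive
numbers
\[
y_i=N_i\gamma_i\big[\phi(m_i)-\phi(\bar x_i)\big]+N_i\alpha_ig_i(\bar x_i)^2,
\qquad y_{ij}=f_{ij}\ \ (i\ne j),\qquad y_{ii}=f_{ii}/2,
\]
for the vertices, edges and loops of $\mathcal G$, respectively. At equilibrium
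the left side of \eqref{flow} vanishes, so $y_i+\sum_jf_{ij}=\kappa_i$ for each
$i$. Equivalently,
\begin{equation}\label{dual}
\sum_{l\in\mathcal I}y_l\,\mathbf w_l=\bk .
\end{equation}
In particular, $y_l\le\max_i\kappa_i$ for all $l$ and $\beta$.

Since $\phi$ is convex and $\phi(0)=0$,
\[
\phi(m_i)\,\bar b_i\le\phi(m_i)-\phi(\bar x_i)\le m_i\phi'(m_i)\,\bar b_i .
\]
Together with $g_i(\bar x_i)^2\le\bar b_i$, this gives $y_i\asymp\bar b_i$. By
Lemma~\ref{l2}, $g_i(\bar x_i)=\bar x_i\bar b_i\asymp\bar b_i$, so
$y_{ij}\asymp\beta\bar b_i\bar b_j$ for $ij\in\mathcal E$. Define
$\mathbf d=\mathbf d(\beta)$ by $\bar b_i=\beta^{-\theta_i}e^{-d_i}$. The two
estimates combine into
\begin{equation}\label{scale}
\beta^{s_l}y_l\asymp\exp(-\mathbf w_l^T\mathbf d)\qquad
\text{for all }l\in\mathcal I .
\end{equation}

\smallskip
\textit{Step 2: The vector $\mathbf d$ stays bounded.}
Suppose not. Along some sequence $\beta\to\infty$ we then have
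$\|\mathbf d\|\to\infty$ and $\mathbf d/\|\mathbf d\|\to\mathbf v\ne\mathbf 0$.
All limits in this step are taken along that sequence. Let
\[
\mathcal I_+=\{l:\mathbf w_l^T\mathbf v>0\},\qquad
\mathcal I_-=\{l:\mathbf w_l^T\mathbf v<0\}.
\]
These sets are not both empty, because the $\mathbf w_l$ include the unit vectors.
By \eqref{scale},
\begin{equation}\label{split}
\beta^{s_l}y_l\to0\quad(l\in\mathcal I_+),\qquad
\beta^{s_l}y_l\to\infty\quad(l\in\mathcal I_-).
\end{equation}
As the $y_l$ are bounded, $s_l>0$ for all $l\in\mathcal I_-$. Hence
$\bt+\varepsilon\mathbf v$ is a cover for small $\varepsilon>0$, and minimality of
$\bt$ gives $\bk^T\mathbf v\ge0$. On the other hand, \eqref{dual} gives
\begin{equation}\label{bal}
\bk^T\mathbf v=\sum_{l\in\mathcal I_+}y_l\,|\mathbf w_l^T\mathbf v|
-\sum_{l\in\mathcal I_-}y_l\,|\mathbf w_l^T\mathbf v| .
\end{equation}
The first sum tends to zero by \eqref{split}, so $\bk^T\mathbf v\le0$. Thus
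$\bk^T\mathbf v=0$, and $\bt+\varepsilon\mathbf v$ is a minimum cover. Moreover,
the two sums in \eqref{bal} are equal. Since every $y_l$ is positive, both
$\mathcal I_+$ and $\mathcal I_-$ are non-empty.

Let $s=\min_{l\in\mathcal I_+}s_l$. By \eqref{split}, the first sum in \eqref{bal}
is $o(\beta^{-s})$, and hence so is the second. Thus $\beta^sy_l\to0$ for all
$l\in\mathcal I_-$. Comparison with \eqref{split} shows that $s_l>s$ for all
$l\in\mathcal I_-$.

Now pass from $\bt$ to $\bt+\varepsilon\mathbf v$ with $\varepsilon>0$ small. The
slacks below $s$ are unchanged, since their indices lie in neither set. The slacks
above $s$ remain above $s$. No slack equal to $s$ decreases, and at least one
increases. The sorted list therefore becomes lexicographically larger, which
contradicts the choice of $\bt$. We conclude that
\begin{equation}\label{order}
\bar b_i\asymp\beta^{-\theta_i}\quad(i\in[n]),\qquad
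y_l\asymp\beta^{-s_l}\quad(l\in\mathcal I).
\end{equation}

\smallskip
\textit{Step 3: Proof of (a).}
Relation \eqref{order} holds for every leximin cover and determines $\bt$, so the
leximin cover is unique. For the linear rule, the set of pairs $(\beta,\bar\x)$ is
defined by polynomial equations and inequalities, and $\bar\x$ is unique for each
large $\beta$. By the Tarski--Seidenberg theorem, $\bar b_i$ is a semialgebraic
function of $\beta$. Lemma~\ref{l3} applies, and \eqref{order} identifies the
exponent as $-\theta_i$.

\smallskip
\textit{Step 4: Proof of (b).}
By (a), $\bar x_i=m_i(1-\bar b_i)$ converges. The limit is positive by
Lemma~\ref{l2}, and it equals $m_i$ exactly when $\theta_i>0$. If $\theta_i>0$,
then $\bt$ itself is a minimum cover that is positive at $i$. Conversely, suppose
that a minimum cover $\mathbf c$ has $c_i>0$ while $\theta_i=0$. Then
$(\bt+\mathbf c)/2$ is a minimum cover with strictly fewer zero slacks than $\bt$,
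which contradicts Definition~\ref{d3}.

\smallskip
\textit{Step 5: Proof of (c).}
If all $\alpha_i=0$, summing \eqref{flow} over $i$ at equilibrium gives
$\sum_iN_i\gamma_i\phi(\bar x_i)=2\sum_{l\in\mathcal E}y_l$. We have
$\mathbf w_l^T\bt=s_l$ for vertices and $\mathbf w_l^T\bt=1+s_l$ for edges. So
\eqref{dual} gives
\[
\tau=\bk^T\bt=\sum_{l\in\mathcal E}y_l+\sum_{l\in\mathcal I}s_l\,y_l .
\]
The last sum is positive because $\bt\neq\mathbf 0$, and it tends to zero by
\eqref{order}. \qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{th4}:}
By \eqref{order},
$J(\bar{\mathbf b})=\bk^T\bt\,\log\beta+O(1)=\tau\log\beta+O(1)$.

Let $\mathbf u$ be safe. By continuity, the closure of $\D$ is forward invariant
too. Hence every component of the vector field is non-positive at the corner
$(m_1,\dots,m_n)$. For each $ij\in\mathcal E$ this gives
\[
(1-m_i)\,\beta a_{ij}u_iu_j\,m_j\le\gamma_im_i .
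\]
So $u_iu_j\le C/\beta$ on every edge, with $C$ independent of $\beta$ and
$\mathbf u$. For $\beta>C$, the vector with entries $\log(1/u_i)/\log(\beta/C)$ is
therefore a cover. It follows that $J(\mathbf u)\ge\tau\log(\beta/C)$.

Conversely, fix $\delta\in(0,1]$ with
$\delta^2(\alpha_i+\sum_ja_{ij})<\gamma_im_i$ for all $i$. For $\beta\ge1$, set
$u_i=\delta\beta^{-\theta_i}$. Since $\bt$ is a cover,
\[
\sum_ju_iK_{ij}u_j\le\delta^2\Big(\alpha_i+\sum_ja_{ij}\Big)<\gamma_im_i .
\]
Thus $\dot x_i\le\gamma_i(m_i-x_i)$ on $\D$, and $\mathbf u$ is safe. Its cost is
$\tau\log\beta+O(1)$. \qed

\end{document}
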